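\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\LCS}{\mathsf{LCS}}
\newcommand{\Nm}{\mathsf{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}

\title{On the Size of Anticodes of Large Diameter under the Fixed-Length Levenshtein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fixed Length Levenshtein (FLL) metric, a set of $q$-ary words of length $n$ is an anticode of diameter $t$ if any two of its words share a subsequence of length $n-t$. For fixed $q,t$ and large $n$, a Levenshtein ball is known to be a largest anticode. We let the diameter grow. If $t\to\infty$ and $qn/t\to\infty$, we prove that the maximum size is $\binom{n}{t}q^te^{o(t)}$, and that balls attain it up to the factor $e^{o(t)}$. For fixed $q$ and $t=\delta n$ the answer is different. The maximum size has the same exponential rate as the maximum entropy under a constraint on the \emph{average} distance. Almost all words fit into one anticode when $\delta>1-\gamma_q$, where $\gamma_q$ is the Chv\'atal--Sankoff constant, and only an exponentially small fraction do when $\delta<1-\gamma_q$. For every $0<\delta\le 1-\gamma_q$, the largest anticodes are exponentially larger than all Levenshtein balls of radius $t$. For fixed $q\ge3$, balls already lose an unbounded factor at diameters of order $n^{2/3}$.
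\end{abstract}

\section{Introduction}

Deletions and insertions are common errors in DNA storage, and coding against them depends on the geometry that they induce on words. For two words $\bfx,\bfy\in\Z_q^n$, the \emph{Fixed Length Levenshtein} (FLL) \emph{distance} $d_\ell(\bfx,\bfy)$ is the least $t$ such that $t$ deletions and $t$ insertions turn $\bfx$ into $\bfy$. An \emph{anticode of diameter $t$} is a set in which all distances are at most $t$. These are exactly the sets in which a $t$-deletion-correcting code can never have two codewords. Let $A_q(n,t)$ be the maximum size of such an anticode.

The natural candidates are balls. The words of length $n$ that can be reached from a word $\bfz$, of any length, by a total of at most $t$ deletions and insertions form an anticode of diameter $t$. Let $B_q(n,t)$ be the size of the largest of these balls. In the binary Hamming space, Kleitman~\cite{K66} proved that balls are optimal for every even diameter smaller than $n$. Ahlswede and Khachatrian~\cite{AK98} solved the Hamming problem for all alphabets.

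In the FLL metric, balls were used as anticodes by Cullina, Kulkarni, and Kiyavash~\cite{CKK12}. Bar-Lev, Etzion, and Yaakobi~\cite{BEY23} analyzed balls of radius one and proved that $A_2(n,1)=n+1$. Recently, Yu, Ge, and Schwartz~\cite{YGS} proved that $A_q(n,t)=B_q(n,t)$ whenever $q$ and $t$ are fixed and $n$ is sufficiently large. In a channel, however, the number of errors usually grows with $n$. For growing $t$, enclosing an anticode in the FLL ball around one of its words gives $A_q(n,t)\le\binom nt^2q^t$, and we know of no earlier bound that removes the square. The analogous problem for permutations was considered by Devlin and Douhovnikoff~\cite{DD24}.

This paper studies $A_q(n,t)$ as $t\to\infty$. After passing to a subsequence, either $qn/t\to\infty$, or $q$ is fixed and $t$ is linear in $n$. The two ranges behave differently.

The first range contains every sublinear diameter over every alphabet, and every diameter over a growing alphabet. Here we prove (Theorem~\ref{thm:main}) that
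\[
A_q(n,t)=\binom nt q^t\,e^{o(t)}=B_q(n,t)\,e^{o(t)} .
\]

In the second range, let $t=\delta n$ and let $1-\gamma_q$ be the limiting relative distance between two random words; $\gamma_q$ is the Chv\'atal--Sankoff constant. We prove three results.
\begin{itemize}
\item The exponential rate of $A_q(n,\delta n)$ is the largest entropy rate of a random word whose \emph{expected} relative distance from an independent copy is at most $\delta$ (Theorem~\ref{thm:entropy}).
\item There is a sharp threshold at $\delta=1-\gamma_q$. Below it every anticode is an exponentially small part of the space. Above it one anticode contains almost all words (Theorem~\ref{thm:threshold}).
\item For every $0<\delta\le1-\gamma_q$, the ratio $A_q(n,\delta n)/B_q(n,\delta n)$ is exponentially large (Theorem~\ref{thm:gap}).
\end{itemize}
Thus the analogue of Kleitman's theorem fails at every linear diameter up to the threshold. For example, almost all binary words lie in one anticode of diameter $0.21n$, whereas $B_2(n,0.21n)\le2^{0.97n}$. In the binary Hamming space, by contrast, the typical distance is $n/2$, but a set that contains almost all words has diameter $n$. Finally, for fixed $q\ge3$ we show that balls already fail at diameters of order $n^{2/3}$ (Theorem~\ref{thm:onset}). So the theorem of~\cite{YGS} cannot hold before $n$ is of order $t^{3/2}$.

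The constructions use the fact that shifting a word by $o(n)$ positions costs almost nothing. Averaging over shifts then makes \emph{every} pair of statistically regular words at least as close as two independent samples. Shifts between words with similar statistics were used to find long common subsequences by Bukh and Ma~\cite{BM14} and by Guruswami, He, and Li~\cite{GHL21}. Average-distance problems in product spaces go back to Ahlswede and Alth\"ofer~\cite{AA94}. Our upper bound for sublinear diameters comes from a norm inequality in the spirit of hypercontractivity~\cite{AG76}. Its main difficulty is caused by alternating segments, which also govern the ball sizes in~\cite{BEY23} and the Helly property in~\cite{YGS}.

Section~\ref{sec:def} collects definitions and known results. Section~\ref{sec:linear} treats linear diameters, and Section~\ref{sec:sub} treats the range $qn/t\to\infty$. Section~\ref{sec:onset} contains the construction at diameter $n^{2/3}$. Two elementary inequalities are proved in the Appendix.

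\section{Definitions and Previous Results}\label{sec:def}

Throughout, $q\ge2$ and $\Z_q=\{0,\dots,q-1\}$. Logarithms are natural, $H$ denotes entropy, and $h(x)=-x\log x-(1-x)\log(1-x)$. We write $\bfu_{[i,j]}=u_i\cdots u_j$. The length of a longest common subsequence of $\bfu$ and $\bfv$ is $\LCS(\bfu,\bfv)$, and their \emph{Levenshtein distance} is $d_L(\bfu,\bfv)=|\bfu|+|\bfv|-2\LCS(\bfu,\bfv)$. For symbols $a\ne b$,
\begin{equation}\label{eq:rec}
d_L(a\bfu,a\bfv)=d_L(\bfu,\bfv),\qquad
d_L(a\bfu,b\bfv)=1+\min\{d_L(\bfu,b\bfv),\,d_L(a\bfu,\bfv)\}.
\end{equation}
For words of length $n$ we have $d_\ell=d_L/2=n-\LCS$.

\begin{definition}
For real $t\ge0$, $A_q(n,t)$ is the maximum size of a set $\cA\subseteq\Z_q^n$ with $d_\ell(\bfx,\bfy)\le t$ for all $\bfx,\bfy\in\cA$. The \emph{ball} of radius $t$ centered at a word $\bfz$ of any length is
\[
\cB_t(\bfz)=\{\bfx\in\Z_q^n:\ d_L(\bfx,\bfz)\le t\},
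\]
and $B_q(n,t)=\max_{\bfz}|\cB_t(\bfz)|$.
\end{definition}

The triangle inequality gives $B_q(n,t)\le A_q(n,t)$. When $|\bfz|=n$, the set $\cB_t(\bfz)$ is the FLL ball of radius $t/2$.

A word of length $n-b$ has exactly $\sum_{i\le b}\binom ni(q-1)^i\le\binom nbq^b$ supersequences of length~$n$~\cite{L01}. A binary word of length $m$ has at most $\sum_{i\le r}\binom{m-r}{i}$ subsequences of length $m-r$~\cite{HR00}.

\begin{claim}\label{cl:ball}
For integers $1\le t\le n$, we have $B_q(n,t)\le 2(qn+t)^t/t!$ and $B_2(n,t)\le\sum_{j\le t}\binom{2n}{j}$.
\end{claim}

\begin{proof}
Let $\cB_t(\bfz)$ be nonempty and let $m=|\bfz|\le n+t$. Write $\min_{\bfx\in\cB_t(\bfz)}\LCS(\bfx,\bfz)=m-r=n-b$, so that $r+b\le t$. Every word of the ball contains a subsequence of $\bfz$ of length $m-r$. Hence
\[
|\cB_t(\bfz)|\le\binom mr\sum_{i\le b}\binom ni(q-1)^i\le\sum_{j\le t}\frac{(qn+t)^j}{j!}\le\frac{2(qn+t)^t}{t!}.
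\]
For $q=2$, replace $\binom mr$ by $\sum_{i\le r}\binom ni$ and use Vandermonde's identity.
\end{proof}

A \emph{script} on $\bfz$ deletes some of its positions and inserts a word, possibly empty, into each of its $|\bfz|+1$ gaps. Its \emph{cost} is the number of deleted and inserted symbols. Its \emph{signature} is the set that consists of the deleted positions and of the pairs (gap, first symbol inserted in that gap).

\begin{claim}\label{cl:share}
If two scripts on $\bfz$ have cost at most $t$ and their signatures share $k$ elements, then their outputs are at Levenshtein distance at most $2(t-k)$.
\end{claim}

\begin{proof}
Perform only the $k$ shared edits. Each output is within $t-k$ operations of the result.
\end{proof}

Concatenating anticodes gives
\begin{equation}\label{eq:concat}
A_q(n_1+n_2,t_1+t_2)\ge A_q(n_1,t_1)\,A_q(n_2,t_2).
\end{equation}
By Fekete's lemma, the \emph{anticode exponent}
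\[
\alpha_q(\delta)=\lim_{n\to\infty}\frac1n\log A_q(n,\delta n)=\sup_n\frac1n\log A_q(n,\delta n)
\]
exists for all $\delta\ge0$. It is bounded and nondecreasing, with $\alpha_q(0)=0$, and it is midpoint concave by~\eqref{eq:concat}. It is therefore concave, and continuous on $(0,\infty)$.

Let $\bfX,\bfX'$ be independent and uniform in $\Z_q^n$. Chv\'atal and Sankoff~\cite{CS75} proved that $\E\,\LCS(\bfX,\bfX')/n$ converges to a constant $\gamma_q\in(0,1)$. Put $\delta_q=1-\gamma_q$. Superadditivity and a theorem of Alexander~\cite{A94} give
\begin{equation}\label{eq:alex}
\delta_qn\le\E\,d_\ell(\bfX,\bfX')\le\delta_qn+O_q\bigl(\sqrt{n\log n}\bigr).
\end{equation}
We also use the bounded differences inequality~\cite{M89}. If $f$ is a function of $M$ independent variables, and changing one variable changes $f$ by at most $c$, then each of the events $f\ge\E f+w$ and $f\le\E f-w$ has probability at most $\exp(-2w^2/(Mc^2))$. Changing one symbol changes $d_\ell$ by at most one.

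\section{The Maximum Size of an Anticode with Linear Diameter}\label{sec:linear}

In this section $q$ is fixed.

\subsection{Diameter and Average Distance}

Let $\bfX,\bfX'$ be independent words with a common distribution $\mu$ on $\Z_q^L$. Put $\varphi(\bfv)=\E\,d_\ell(\bfX,\bfv)$ and $\bar d=\E\,d_\ell(\bfX,\bfX')$. Fix integers $M>S\ge1$ and a real $\tau>0$.

\begin{definition}
A word $\bfx=\bfx^1\cdots\bfx^M$, with blocks $\bfx^i\in\Z_q^L$, is \emph{regular} if
\begin{align}
\frac1S\sum_{j=1}^Sd_\ell(\bfx^{i+j},\bfv)&\le\varphi(\bfv)+\tau\quad\text{for all }1\le i\le M-S\text{ and }\bfv\in\Z_q^L,\label{eq:R1}\\
\frac1M\sum_{i=1}^M\varphi(\bfx^i)&\le\bar d+\tau.\label{eq:R2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:shift}
The regular words form an anticode of diameter $SL+M(\bar d+2\tau)$.
\end{lemma}

\begin{proof}
Let $\bfx,\bfy$ be regular and let $1\le j\le S$. Matching the block $\bfx^{i+j}$ with $\bfy^i$, for all $i\le M-S$, gives
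\[
d_\ell(\bfx,\bfy)\le SL+\sum_{i=1}^{M-S}d_\ell(\bfx^{i+j},\bfy^i).
\]
Average over $j$. Then apply~\eqref{eq:R1} to $\bfx$ with $\bfv=\bfy^i$, and apply~\eqref{eq:R2} to $\bfy$.
\end{proof}

\begin{theorem}\label{thm:entropy}
If $\bfX,\bfX'$ are independent and identically distributed in $\Z_q^L$, then
\begin{equation}\label{eq:entropy}
H(\bfX)\le L\,\alpha_q\bigl(\E\,d_\ell(\bfX,\bfX')/L\bigr).
\end{equation}
Consequently, for every $\delta\ge0$,
\[
\alpha_q(\delta)=\sup_{L\ge1}\ \max\bigl\{H(\bfX)/L:\ \bfX\in\Z_q^L,\ \E\,d_\ell(\bfX,\bfX')\le\delta L\bigr\}.
\]
\end{theorem}

\begin{proof}
If $\bar d=0$ then $H(\bfX)=0$, so assume that $\bar d>0$. Fix $\tau>0$, let $M\to\infty$, and take $S=\lceil\sqrt M\rceil$. Draw $M$ blocks independently from $\mu$. The resulting word fails to be regular with probability at most
\[
Mq^Le^{-2S\tau^2/L^2}+e^{-2M\tau^2/L^2}=o(1).
\]
By the asymptotic equipartition property there are at least $e^{M(H(\bfX)-o(1))}$ regular words. By Lemma~\ref{lem:shift}, their diameter is at most $M(\bar d+3\tau)$ for large $M$. Thus $H(\bfX)\le L\alpha_q((\bar d+3\tau)/L)$, and~\eqref{eq:entropy} follows by continuity. For the reverse inequality in the formula, let $\bfX$ be uniform on a largest anticode.
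\end{proof}

\subsection{The Threshold}

\begin{theorem}\label{thm:threshold}
For every $q\ge2$ there is a constant $C$ such that the following hold.
\begin{enumerate}
\item If $t\le\delta_qn-w$ with $w>0$, then $A_q(n,t)\le e^{-w^2/(2n)}q^n$.
\item If $t\ge\delta_qn+Cn^{4/5}\sqrt{\log n}$, then $A_q(n,t)=(1-o(1))q^n$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that an anticode contains a fraction $p$ of all words. Two independent uniform words are then within distance $t$ with probability at least $p^2$. In the first case, \eqref{eq:alex} and the bounded differences inequality give $p^2\le e^{-w^2/n}$.

For the second case let $\mu$ be uniform, $L=S=\lceil n^{2/5}\rceil$, $M=\lfloor n/L\rfloor$, and $\tau=\sqrt{L\log q}$. Apply the bounded differences inequality to the individual symbols of a uniform word. Each inequality in~\eqref{eq:R1} fails with probability at most $e^{-2S\tau^2/L}=q^{-2L}$, and~\eqref{eq:R2} fails with probability at most $q^{-2M}$. So all but a fraction $Mq^{-L}+q^{-2M}=o(1)$ of the words of length $n$ have a regular prefix of length $ML$. By Lemma~\ref{lem:shift} and~\eqref{eq:alex}, these words have diameter at most
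\[
L+L^2+M\bigl(\delta_qL+O_q(\sqrt{L\log L})\bigr)\le\delta_qn+O_q\bigl(n^{4/5}\sqrt{\log n}\bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:shape}
The function $\alpha_q$ is strictly increasing on $[0,\delta_q]$ and equals $\log q$ on $[\delta_q,\infty)$. For $0<\delta\le\delta_q$, we have $\alpha_q(\delta)\ge(\delta/\delta_q)\log q>\delta\log q$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:threshold} and continuity, $\alpha_q(\delta)=\log q$ exactly when $\delta\ge\delta_q$. The other statements follow from concavity.
\end{proof}

\subsection{Comparison with Balls}

Two random words of a large ball share many edits, so their average distance is well below $t$. This is the observation behind Johnson-type bounds; see~\cite{HY20} for insertions and deletions. Theorem~\ref{thm:entropy} turns this saving into a larger anticode.

\begin{theorem}\label{thm:gap}
For every $q\ge2$ and $0<\delta\le\delta_q$ there is $c>0$ such that, for all sufficiently large $n$,
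\[
A_q(n,\delta n)\ge e^{cn}B_q(n,\delta n).
\]
\end{theorem}

\begin{proof}
Let $t=\delta n$ and let $\cB_t(\bfz)$ be nonempty, so that $|\bfz|\le2n$. For each word of the ball, fix a script of cost at most $t$ that produces it. All signatures are subsets of one set of at most $4qn$ elements. Let $0<\xi<\min\{\delta,1/2\}$.

Consider first the words whose signature has fewer than $\xi n$ elements. Such a word is determined by its signature, the concatenation of the inserted words, and the fewer than $\xi n$ places at which this concatenation is cut. The signature determines the length of the concatenation, which is at most $t$. Hence there are at most
\[
\exp\bigl(n[\,4q\,h(\xi/(4q))+h(\xi)+\delta\log q\,]\bigr)
\]
such words. By Corollary~\ref{cor:shape}, we can fix $\xi$ so that the expression in square brackets is smaller than $\alpha_q(\delta)$.

Let $\cB'$ be the rest of the ball. If it is nonempty, let $\bfX,\bfX'$ be independent and uniform in $\cB'$. Let $p_e$ be the probability that the signature of $\bfX$ contains $e$. The expected number of elements shared by the two signatures is
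\[
\sum_ep_e^2\ge\frac{(\xi n)^2}{4qn}.
\]
By Claim~\ref{cl:share}, $\E\,d_\ell(\bfX,\bfX')\le(\delta-\xi^2/(4q))n$. Theorem~\ref{thm:entropy} now gives $\log|\cB'|\le n\alpha_q(\delta-\xi^2/(4q))$. Since $\alpha_q$ is strictly increasing on $[0,\delta_q]$, both parts of the ball have exponent smaller than $\alpha_q(\delta)$, uniformly in $\bfz$.
\end{proof}

\begin{example}
It is known that $\gamma_2>0.7926$~\cite{H24}. Theorem~\ref{thm:threshold} therefore gives $A_2(n,0.21n)=(1-o(1))2^n$. By Claim~\ref{cl:ball}, $B_2(n,0.21n)\le e^{2nh(0.105)}\le2^{0.97n}$.
\end{example}

\section{The Maximum Size of an Anticode with Sublinear Diameter or a Large Alphabet}\label{sec:sub}

In this section $1\le t\le n$ are integers, and $q$ may vary.

\subsection{Lower Bound}

We count words obtained by edits that are far apart, as Cullina and Kiyavash~\cite{CK14} did for a fixed number of edits. A position $i$ of $\bfz$ is \emph{free} if $z_i\ne z_{i+1}$. A \emph{simple edit} at a free position $i$ is either the deletion of $z_i$ or the insertion of a symbol $c\ne z_i$ just before $z_i$. A script is \emph{$L$-separated} if it consists of simple edits at positions in $[1,|\bfz|-L]$ that differ pairwise by more than $L$.

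\begin{lemma}\label{lem:sep}
Let $L\ge2$, and suppose that no $L+1$ consecutive symbols of $\bfz$ have period two. Then distinct $L$-separated scripts have distinct outputs. If $[1,|\bfz|-L]$ contains $f\ge LT$ free positions, then at least
\[
\binom{f-LT}{T}\binom Tr(q-1)^{T-r}
\]
of these scripts consist of $r$ deletions and $T-r$ insertions.
\end{lemma}

\begin{proof}
Let $i$ be the first position at which two scripts differ, and remove the common output of the earlier positions. The remaining output begins with $z_i$ if there is no edit at $i$. It begins with $c\,\bfz_{[i,i+L-2]}$ in the case of an insertion, and with $\bfz_{[i+1,i+L]}$ in the case of a deletion. The first symbols differ unless one script inserts and the other deletes. In that case, equality would give $\bfz_{[i,i+L]}$ period two. For the count, choose free positions with at least $L$ free positions between consecutive ones.
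\end{proof}

Given $T\le n$, we always choose $r$ so that $\binom Tr(q-1)^{T-r}\ge q^T/(T+1)$, and we take $|\bfz|=n-T+2r$. The outputs then have length $n$.

\begin{lemma}\label{lem:lower}
If $t\to\infty$ and $qn/t\to\infty$, then $B_q(n,t)\ge\binom ntq^te^{-o(t)}$.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that either $q\to\infty$, or $q$ is fixed and $t=o(n)$. In the first case, a word of length $n-t$ has at least $\binom nt(q-1)^t$ supersequences of length $n$.

In the second case fix $L\ge3$. Let $\bfz$ be a binary word whose maximal alternating segments all have length $L$, except that the last one may be shorter. Words of this kind give the largest balls of FLL radius one in~\cite{BEY23}. Lemma~\ref{lem:sep} applies with $T=t$ and $f=(1-1/L-o(1))n$. It gives $B_q(n,t)\ge\binom ntq^t(1-1/L-o(1))^t$, and $L$ is arbitrary.
\end{proof}

\subsection{Upper Bound for Large Alphabets}

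Over a large alphabet, the positions that a word uses in a common subsequence are almost determined by that word alone.

\begin{lemma}\label{lem:largeq}
If $\xi=16/\log_2q\le1/2$, then $\log A_q(n,t)\le nh(t/n)+t\log q+nh(\xi)$.
\end{lemma}

\begin{proof}
Let $\cA$ be an anticode of diameter $t$ with $|\cA|\ge q^t$, and let $\bfX$ be uniform in $\cA$. For $\bfu\in\cA$ let
\[
Q(\bfu)=\bigl\{i:\ \Pr(X_i=u_i\mid\bfX_{[1,i-1]}=\bfu_{[1,i-1]})\ge q^{-1/2}\bigr\}.
\]
For each unordered pair $\bfu,\bfv\in\cA$, possibly equal, fix a common subsequence of length $n-t$. Let $S(\bfu,\bfv)$ be its positions in $\bfu$ and $S(\bfv,\bfu)$ its positions in $\bfv$.

Fix $\bfv$ and three sets of positions $S,S',Q$. Let $p$ be the probability that $S(\bfX,\bfv)=S$, $S(\bfv,\bfX)=S'$, and $Q(\bfX)=Q$. On this event the symbols in $S$ are prescribed. Given the earlier symbols, each symbol in $Q\setminus S$ has at most $\sqrt q$ possible values. Hence
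\[
p\le q^{t-|Q\setminus S|/2}/|\cA|\le q^{-|Q\setminus S|/2}.
\]
Also, at each position of $S\setminus Q$ the word $\bfX$ must take a prescribed value of conditional probability less than $q^{-1/2}$. Hence $p\le q^{-|S\setminus Q|/2}$. Together these give $p\le q^{-|S\triangle Q|/4}$. Summing over at most $8^n$ triples,
\[
\Pr\bigl(|S(\bfX,\bfv)\triangle Q(\bfX)|>\xi n\bigr)\le8^nq^{-\xi n/4}=2^{-n}\le1/2.
\]

By averaging, there is $\bfu\in\cA$ such that $|S(\bfu,\bfv)\triangle Q(\bfu)|\le\xi n$ for at least half of the words $\bfv\in\cA$. Each of these words contains one of at most $e^{nh(\xi)}$ subsequences of $\bfu$ of length $n-t$. Therefore
\[
A_q(n,t)\le2e^{nh(\xi)}\binom ntq^t\le2e^{nh(\xi)+nh(t/n)}q^t.
\]
To remove the factor $2$, apply this bound to $A_q(kn,kt)\ge A_q(n,t)^k$ and let $k\to\infty$.
\end{proof}

\subsection{Upper Bound for Sublinear Diameter}

Fix $0<s\le1/4$. For a nonnegative function $F$ on a product $U\times V$ of finite sets, define
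\begin{equation}\label{eq:norm}
\Nm(F)=\max_{\mu,\nu}\Bigl(\sum_{\bfu,\bfv}\bigl(\mu(\bfu)\nu(\bfv)\bigr)^{1-s}F(\bfu,\bfv)^s\Bigr)^{1/s},
\end{equation}
where $\mu$ and $\nu$ range over probability distributions on $U$ and $V$. The quantity $\Nm$ is monotone, satisfies $\Nm(cF)=c\Nm(F)$, is invariant under transposition, and does not increase under restriction to a rectangle. It also has the following properties.
\begin{itemize}
\item[(P1)] $\Nm(F+G)^s\le\Nm(F)^s+\Nm(G)^s$.
\item[(P2)] A rectangle $U'\times V'$ contributes at most $(\mu(U')\nu(V'))^{1-s}\,\Nm(F|_{U'\times V'})^s$ to the sum in~\eqref{eq:norm}.
\item[(P3)] If $U$ is partitioned into sets $U_i$, then $\Nm(F)\le\sum_i\Nm(F|_{U_i\times V})$. The same holds for $V$. In particular, $\Nm(F)\le\sum_{\bfu,\bfv}F(\bfu,\bfv)$.
\end{itemize}
Property (P1) holds because $(x+y)^s\le x^s+y^s$. Property (P2) follows by normalizing, and (P3) follows from (P2) and H\"older's inequality. The next two lemmas are proved in the Appendix.

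\begin{lemma}\label{lem:band}
For every $\beta>1$ there is $s\in(0,1/4]$ such that, for all $k\ge1$ and all finitely supported probability distributions $(x_i)$, $(y_j)$ on $\Z$,
\[
\sum_{j-i\in\{0,2,\dots,2k\}}(x_iy_j)^{1-s}\le(\beta2^k)^s.
\]
\end{lemma}

\begin{lemma}\label{lem:two}
Fix $\beta>1$ and $s\in(0,1/4]$, and let $\Psi(x,y)=\min\{2(xy)^{1-s},\,\beta^{-s}\sqrt{xy}\}$. For all sufficiently small $\lambda>0$ and all $x,y\in[0,1]$,
\[
\bigl((1-x)(1-y)\bigr)^{1-s}+\Psi(x,y)+\lambda^s(x^{1-s}+y^{1-s})\le e^{2s\beta\lambda}.
\]
\end{lemma}

The following inequality is the core of the upper bound.

\begin{lemma}\label{lem:key}
For every $1<\beta\le1.1$ there are $s\in(0,1/4]$ and $\kappa_0\in(0,1)$ with the following property. Let $q\ge2$ and $0<\kappa\le\kappa_0$, and put
\[
\varepsilon=\kappa/q,\qquad\theta=e^{-\beta^6\kappa},\qquad E(\bfu,\bfv)=\theta^{|\bfu|+|\bfv|}\varepsilon^{d_L(\bfu,\bfv)}.
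\]
Then $\Nm(E|_{\Z_q^m\times\Z_q^n})$ is bounded by a constant that does not depend on $m$ and $n$.
\end{lemma}

The proof reads both words from left to right. Inside an alternating segment, a mismatch can be repaired by a deletion from either word, and the better choice is revealed only when the segment ends. We postpone these choices. After $k$ such mismatches there are $k+1$ competing alignments, and Lemma~\ref{lem:band} shows that together they cost about $2^k$.

\begin{proof}
Take $s$ from Lemma~\ref{lem:band} and put $g=2\beta^4$. Choose $K\ge1$ such that $(k+1)^{1/s}<g^k$ for all $k>K$, and put $R=2K+2$. Choose an integer $W_0\ge1$ with $1-2K/W_0\ge\beta^{-s}$. These numbers depend only on $\beta$. Below, $\kappa$ is small in terms of $\beta$ only.

\medskip\noindent\textbf{Step 1: States.}
For $k\ge0$ and symbols $a,b$, which must be distinct if $k\ge1$, define
\[
F_k^{ab}(\bfu,\bfv)=\theta^{|\bfu|+|\bfv|+2k}\max_{0\le l\le k}\varepsilon^{d_L((ab)^l\bfu,\,\bfv)}.
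\]
Thus $F_0^{ab}=E$. A \emph{state} is a restriction of some $F_k^{ab}$ to $\Z_q^m\times\Z_q^n$. Its \emph{size} is $m+n+2k$. Fix $n_0$, and let $\Lambda$ be the maximum of $\Nm(F_k^{ab})/g^k$ over all states of size at most $n_0$. It suffices to bound $\Lambda$ independently of $n_0$. None of the reductions below increases the size.

We have $F_k^{ab}(\bfu,\bfv)\le\sum_{l=0}^kE((ab)^l\bfu,\bfv)$, so (P1) gives $\Nm(F_k^{ab})\le(k+1)^{1/s}\Lambda$. The maximum $\Lambda$ is therefore attained with $k\le K$. Since $(ab)^la=a(ba)^l$, equation~\eqref{eq:rec} gives
\begin{equation}\label{eq:strip}
F_k^{ab}(a\bfu,a\bfv)=\theta^2F_k^{ba}(\bfu,\bfv).
\end{equation}
Let $E^{\ne}$ equal $E$ on pairs of nonempty words with different first symbols, and $0$ elsewhere. By~\eqref{eq:rec}, $E^{\ne}(c\bfu,c'\bfv)\le\varepsilon E(\bfu,c'\bfv)+\varepsilon E(c\bfu,\bfv)$. Apply (P3) to the deleted symbol in each term, and then apply (P1). For total length at most $n_0$ this gives
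\begin{equation}\label{eq:mismatch}
\Nm(E^{\ne})^s\le2(q\varepsilon\Lambda)^s=2(\kappa\Lambda)^s.
\end{equation}

\medskip\noindent\textbf{Step 2: An isolated mismatch.}
Consider a state $F_k^{ab}$ of size at most $n_0$ with $k\le K$, and the following two rectangles:
\begin{itemize}
\item[(i)] $\bfu$ begins with $ab$, and $\bfv$ begins with a symbol other than $a$;
\item[(ii)] $\bfv$ begins with $(ab)^{k+1}$, and $\bfu$ begins with a symbol other than $a$.
\end{itemize}
We claim that the restriction to either rectangle satisfies
\begin{equation}\label{eq:defect}
\Nm\le\beta^4\kappa\,g^k\Lambda.
\end{equation}
In (i), write $\bfu=ab\,\bfu'$ and $\bfv=c\,\bfv'$. By~\eqref{eq:rec},
\[
d_L((ab)^l\bfu,\bfv)=1+\min\bigl\{d_L((ab)^{l+1}\bfu',\bfv'),\ d_L(b(ab)^l\bfu',c\bfv')\bigr\}.
\]
If $c=b$, then $a\ne b$ and the second distance equals $d_L((ab)^l\bfu',\bfv')$. So $F_k^{ab}(\bfu,\bfv)=\theta\varepsilon F_{k+1}^{ab}(\bfu',\bfv')$, and this value of $c$ gives $\Nm\le\varepsilon g^{k+1}\Lambda=2\beta^4\varepsilon g^k\Lambda$. If $c\ne b$, then
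\[
F_k^{ab}(\bfu,\bfv)\le\varepsilon F_k^{ab}(\bfu,\bfv')+\varepsilon\sum_{l=0}^kE^{\ne}(b(ab)^l\bfu',\bfv).
\]
By (P1) and~\eqref{eq:mismatch}, each such value of $c$ gives
\[
\Nm\le\varepsilon g^k\Lambda\bigl(1+2(K+1)\kappa^s\bigr)^{1/s}\le\beta^4\varepsilon g^k\Lambda.
\]
Now sum over the $q-1$ symbols $c\ne a$, using (P3). At most one of them is counted with weight two, so the total is at most $q\beta^4\varepsilon g^k\Lambda$. This is~\eqref{eq:defect}.

In (ii), write $\bfv=(ab)^k\hat\bfv$. Since $d_L((ab)^l\bfu,\bfv)=d_L((ab)^{k-l}\hat\bfv,\bfu)$, we have $F_k^{ab}(\bfu,\bfv)\le F_k^{ab}(\hat\bfv,\bfu)$. The pair $(\hat\bfv,\bfu)$ is of type (i), which proves the claim.

\medskip\noindent\textbf{Step 3: Splitting the sum.}
Take a state $F=F_k^{ab}$ on $\Z_q^m\times\Z_q^n$ that attains $\Lambda$, with $k\le K$. Take $\mu,\nu$ that attain the maximum in~\eqref{eq:norm}. The sum in~\eqref{eq:norm} then equals $(g^k\Lambda)^s$.

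Define an infinite word $\bfz$ as follows. If $k\ge1$, let $\bfz=abab\cdots$. If $k=0$ and $i<m$, let $z_{i+1}$ be a symbol $c$ that maximizes the $\mu$-probability of the prefix $\bfz_{[1,i]}c$; the later symbols are arbitrary. Let $I$ and $J$ be the lengths of the longest common prefixes of $\bfu$ and of $\bfv$ with $\bfz$. Put
\[
x_i=\mu(I=i),\qquad X_i=\mu(I\ge i),\qquad y_j=\nu(J=j),\qquad Y_j=\nu(J\ge j).
\]
There are three kinds of pairs.

\emph{Terminal pairs} satisfy $\min\{I,J\}\ge\min\{m,n\}-R$. They form a rectangle with at most $q^{2R+|m-n|}$ elements, on which $F\le q^{-\max\{|m-n|-2K,\,0\}}$. By (P2) and (P3), they contribute at most $q^{3Rs}\le q^R$.

\emph{Far pairs} are not terminal and satisfy $|I-J|\ge R$. Fix $i=\min\{I,J\}$ and fix which word attains it. Remove the common prefix $\bfz_{[1,i]}$, using~\eqref{eq:strip} if $k\ge1$ and~\eqref{eq:rec} if $k=0$. This produces a factor $\theta^{2i}$ and a pair of type (i) or (ii) for the symbols $z_{i+1},z_{i+2}$. By (P2) and~\eqref{eq:defect}, the far pairs contribute at most $(g^k\Lambda)^s\,\Sigma_2$, where
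\[
\Sigma_2=(\beta^4\kappa)^s\sum_{i\ge0}\theta^{2si}\bigl((x_iY_i)^{1-s}+(X_iy_i)^{1-s}\bigr).
\]

\emph{Close pairs} are not terminal and satisfy $|I-J|<R$. Fix $I=i$ and $J=j$, and note that $i,j<\min\{m,n\}$. The word $(ab)^l\bfu$ agrees with $\bfz$ on a prefix of length exactly $i+2l$. Remove the first $\min\{i+2l,j\}$ symbols from this word and from $\bfv$. Unless $i+2l=j$, the remaining words begin with different symbols. So (P1) and~\eqref{eq:mismatch} show that, on this rectangle,
\[
\Nm(F)^s\le\theta^{2s\min\{i,j\}}\Lambda^s\bigl(\mathbf 1[\,j-i\in\{0,2,\dots,2k\}\,]+2(K+1)\kappa^s\bigr).
\]
When $k=0$ and $i=j$, we refine the first term. The pairs with $u_{i+1}\ne v_{i+1}$ are covered by~\eqref{eq:mismatch}, and hence by the second term. We split the other pairs according to $c=u_{i+1}=v_{i+1}$. Let $\mu_{i,c}$ and $\nu_{i,c}$ be the probabilities of the prefix $\bfz_{[1,i]}c$ under $\mu$ and $\nu$.

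For each fixed difference $j-i$ we have $\sum(x_iy_j)^{1-s}\le\sum\sqrt{x_iy_j}\le1$. The close pairs therefore contribute at most $(g^k\Lambda)^s\bigl(\Sigma_1+4R(K+1)\kappa^s\bigr)$, where
\[
\Sigma_1=\begin{cases}
\displaystyle g^{-ks}\sum_{j-i\in\{0,2,\dots,2k\}}\theta^{2si}(x_iy_j)^{1-s}&\text{if }k\ge1,\\[4mm]
\displaystyle\sum_{i<\min\{m,n\}}\theta^{2si}\sum_{c\ne z_{i+1}}(\mu_{i,c}\nu_{i,c})^{1-s}&\text{if }k=0.
\end{cases}
\]
Altogether,
\begin{equation}\label{eq:split}
(g^k\Lambda)^s\le q^R+(g^k\Lambda)^s\bigl(\Sigma_1+\Sigma_2+4R(K+1)\kappa^s\bigr).
\end{equation}

\medskip\noindent\textbf{Step 4: Telescoping.}
Let $W=W_0$ if $k\ge1$, and $W=1$ if $k=0$. Put $\lambda=\beta^5W\kappa$ and $\omega=\theta^{2sW}=e^{-2s\beta\lambda}$. For an offset $o\in\{0,\dots,W-1\}$, consider the intervals
\[
C_r=[rW-o,\,(r+1)W-o),\qquad r\ge0.
\]
If $k\ge1$, each pair $(i,j)$ in $\Sigma_1$ lies in two different intervals for at most $2K$ offsets. So we can fix $o$ such that $\Sigma_1\le\beta^s\Sigma_1'$, where $\Sigma_1'$ contains only the terms with $i,j$ in the same interval.

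Let $P_r=(X_{rW-o}Y_{rW-o})^{1-s}$, so that $P_0=1$. If $P_r>0$, let $\hat x_r=\mu(I\in C_r)/X_{rW-o}$ and $\hat y_r=\nu(J\in C_r)/Y_{rW-o}$; otherwise let both be $0$. Then $P_{r+1}=P_r((1-\hat x_r)(1-\hat y_r))^{1-s}$, and $\theta^{2si}\le\omega^{r-1}$ for $i\in C_r$. We claim that
\begin{equation}\label{eq:chunks}
\beta^s(\Sigma_1+\Sigma_2)\le\sum_{r\ge0}\omega^{r-1}P_r\Bigl(\Psi(\hat x_r,\hat y_r)+\lambda^s(\hat x_r^{1-s}+\hat y_r^{1-s})\Bigr).
\end{equation}
The bound on $\Sigma_2$ follows from $\sum_{i\in C_r}x_i^{1-s}\le W^s\mu(I\in C_r)^{1-s}$ and the same inequality for the $y_i$. For $\Sigma_1$ there are two cases.

If $k\ge1$, apply Lemma~\ref{lem:band} inside $C_r$. This interval contributes to $\beta^{2s}\Sigma_1'$ at most $\omega^{r-1}P_r$ times
\[
\beta^{2s}g^{-ks}(\beta2^k)^s(\hat x_r\hat y_r)^{1-s}\le\beta^{-s}(\hat x_r\hat y_r)^{1-s}\le\Psi(\hat x_r,\hat y_r).
\]

If $k=0$ and $P_r>0$, put $p_c=\mu_{r,c}/X_r$ and $p'_c=\nu_{r,c}/Y_r$ for $c\ne z_{r+1}$. These numbers sum to $\hat x_r$ and $\hat y_r$, respectively, and $p_c\le1/2$ by the choice of $\bfz$. The Cauchy--Schwarz inequality gives
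\[
\beta^s\sum_c(p_cp'_c)^{1-s}\le\beta^s\min\{\hat x_r\hat y_r,\,1/2\}^{1/2-s}\sqrt{\hat x_r\hat y_r}\le\Psi(\hat x_r,\hat y_r),
\]
because $\beta^s\le2$ and $\beta^{2s}\le2^{1/4}$. This proves~\eqref{eq:chunks}.

By Lemma~\ref{lem:two}, the $r$-th term in~\eqref{eq:chunks} is at most $\omega^{r-2}P_r-\omega^{r-1}P_{r+1}$. Hence $\Sigma_1+\Sigma_2\le\beta^{-s}\omega^{-2}$. As $\kappa\to0$ we have $\omega\to1$, so for small $\kappa$ the last factor in~\eqref{eq:split} is at most $\beta^{-s/2}$. We conclude that $\Lambda^s\le q^R/(1-\beta^{-s/2})$, independently of $n_0$.
\end{proof}

\begin{corollary}\label{cor:sparse}
For every $\eta>0$ there is $\kappa_0>0$ such that, for all $q\ge2$ and $1\le t\le\kappa_0n$,
\[
A_q(n,t)\le\Bigl(\frac{e^{1+\eta}qn}{t}\Bigr)^t.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\beta^6\le1+\eta$ and $\kappa=t/n$. Let $\mu=\nu$ be uniform on a largest anticode of length $kn$ and diameter $kt$. Then~\eqref{eq:norm} shows that $A_q(kn,kt)^2\varepsilon^{2kt}\theta^{2kn}$ is bounded as $k\to\infty$. By~\eqref{eq:concat}, $A_q(n,t)\le\varepsilon^{-t}\theta^{-n}$.
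\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a constant $C$ such that, for all integers $q\ge2$ and $1\le t\le n$ with $qn/t\ge C$,
\[
\log A_q(n,t)\le nh(t/n)+t\log q+\eta t.
\]
If $t\to\infty$ and $qn/t\to\infty$, then both $A_q(n,t)$ and $B_q(n,t)$ equal $\binom ntq^te^{o(t)}$.
\end{theorem}

\begin{proof}
We have $t\log(en/t)\le nh(t/n)+t^2/n$. So by Corollary~\ref{cor:sparse} there is $\kappa_1>0$, depending only on $\eta$, such that the bound holds for all $q$ when $t\le\kappa_1n$. If $t>\kappa_1n$, then $q\ge C\kappa_1$. For large $C$, Lemma~\ref{lem:largeq} then applies with $h(\xi)\le\eta\kappa_1$ and gives the bound. The second statement follows from the first, Lemma~\ref{lem:lower}, and the estimate $\log\binom nt=nh(t/n)-O(\log(t+1))$.
\end{proof}

In particular, $\alpha_q(\delta)=\delta\log(eq/\delta)+o(\delta)$ as $\delta\to0$, uniformly in $q$. Also, $\alpha_q(\delta)=\delta\log q+h(\delta)+o(1)$ as $q\to\infty$ for fixed $0<\delta\le1$.

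\section{Anticodes Larger than Balls at Diameter $n^{2/3}$}\label{sec:onset}

Around a periodic center, a shift of order $n/t$ suffices to make about $t^2/n$ edits of two words coincide. The gain exceeds the cost once $t$ is of order $n^{2/3}$.

\begin{theorem}\label{thm:onset}
For every $q\ge3$ there are $c,C>0$ such that, for all integers $n,t$ with $Cn^{2/3}\le t\le cn$,
\[
A_q(n,t)\ge(n/t)^{ct^2/n}\,B_q(n,t).
\]
\end{theorem}

\begin{proof}
We take $c$ small and then $C$ large, which forces $n$ and $t$ to be large. Put
\[
c_1=\frac1{32\,(33q)^2},\qquad G=\Bigl\lfloor\frac{c_1t^2}{2n}\Bigr\rfloor,\qquad T=t+G\le2t.
\]
Choose $r$ as after Lemma~\ref{lem:sep}, and let $\bfz=012012\cdots$ have length $m=n-T+2r$. Consider the $2$-separated scripts with $r$ deletions and $T-r$ insertions. By Lemma~\ref{lem:sep} their outputs are distinct, and their number is at least
\begin{equation}\label{eq:count}
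\frac{q^T(n-5T)^T}{(T+1)\,T!}=\frac{(qn)^T}{T!}\,e^{-O(t^2/n)}.
\end{equation}

Call the insertion of a $1$ just before a $0$ a \emph{marked} edit. Let $w=\lceil32qn/T\rceil$, and divide a prefix of $\bfz$ into $M=\lfloor m/(3w)\rfloor$ cells of length $3w$. Each cell admits $w$ marked edits. We have $wM\ge m/4$ and $M\le T/(48q)$. A script is \emph{good} if it has a marked edit in at least $3M/4$ cells. There are at most $qm$ simple edits, so the number of scripts that are not good is at most
\[
\frac{2^M(qm-wM/4)^T}{T!}\le\frac{(qn)^T}{T!}\,e^{T^2/n-T/(24q)}.
\]
For small $c$ this is less than half of the left side of~\eqref{eq:count}.

Let $\bfx,\bfy$ be the outputs of two good scripts. At least $M/2$ cells contain a marked edit of both scripts; choose one such pair of edits in each of these cells. The two positions in a pair differ by $3j$ for some $|j|<w$. So one value of $j$ occurs at least
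\[
\frac M{4w}\ge\frac m{16w^2}\ge\frac{c_1t^2}n
\]
times. By symmetry, assume that the edit of $\bfy$ lies $3j\ge0$ positions to the right of the edit of $\bfx$.

Extend $\bfz$ periodically to length $m+3j$. Apply to it the script of $\bfy$, and separately the script of $\bfx$ shifted by $3j$. The outputs are $\bfy$ with $3j$ symbols appended and $\bfx$ with $3j$ symbols prepended. These two scripts share at least $c_1t^2/n$ edits. Claim~\ref{cl:share} gives
\[
d_\ell(\bfx,\bfy)\le T-c_1t^2/n+3w\le t,
\]
since $3w\le99qn/t\le c_1t^2/(2n)$ for large $C$.

Thus the outputs of the good scripts form an anticode of diameter $t$. By~\eqref{eq:count} and Claim~\ref{cl:ball},
\[
\frac{A_q(n,t)}{B_q(n,t)}\ge\Bigl(\frac{qn}T\Bigr)^Ge^{-O(t^2/n)}\ge\Bigl(\frac nt\Bigr)^Ge^{-O(t^2/n)}.
\]
The implied constant does not depend on $c$ or $C$, so the theorem follows for small $c$.
\end{proof}

\section{Conclusion}

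When $t\to\infty$ and $qn/t\to\infty$, the largest FLL anticode has size $\binom ntq^te^{o(t)}$, and balls are optimal to this precision. For a fixed alphabet and a linear diameter, the exponent is governed by the average distance. It exceeds that of every ball up to the Chv\'atal--Sankoff threshold, beyond which one anticode contains almost all words.

Two questions remain. We have not evaluated $\alpha_q(\delta)$ in closed form for $0<\delta<\delta_q$, and a formula on the whole interval would determine $\gamma_q$. We also do not know whether $n^{2/3}$ is the true point at which balls stop being asymptotically optimal. Theorem~\ref{thm:onset} gives only one direction, and only for $q\ge3$.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:band}}

Let $N_j=\{j,j-2,\dots,j-2k\}$ and $m_j=\sum_{i\in N_j}x_i$, so that $\sum_jm_j=k+1$. By H\"older's inequality, the sum in the lemma is at most $(\sum_jw_j)^s$, where $w_j=(\sum_{i\in N_j}x_i^{1-s})^{1/s}$. Write $x_i^{1-s}=(\sqrt{x_i})^{2s}x_i^{1-2s}$ and apply H\"older's inequality again. This gives
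\[
w_j\le\Bigl(\sum_{i\in N_j}\sqrt{x_i}\Bigr)^2m_j^{1/s-2}\le(k+1)\,m_j^{1/s-1}.
\]
Hence $\sum_jw_j\le(k+1)^2$, which is at most $2^k$ for $k\ge6$.

Now let $k\le5$ and $0<\xi<1/4$. Call $j$ \emph{heavy} if $m_j>1-\xi$. The other indices contribute at most $36(1-\xi)^{1/s-2}$ to $\sum_jw_j$. Suppose that there are $b\ge1$ heavy indices. Their sets $N_j$ intersect pairwise, so these indices have the same parity. The sets of the smallest and the largest of them meet in $a$ points, where $1\le a\le k+2-b$. These points carry mass more than $1-2\xi$. So every heavy $j$ satisfies $w_j\le(\sqrt a+\sqrt{12\xi})^2$. Since $ab\le2^{a+b-2}\le2^k$, we obtain
\[
\sum_jw_j\le2^k\bigl(1+\sqrt{12\xi}\bigr)^2+36(1-\xi)^{1/s-2}.
\]
This is at most $\beta2^k$ if we choose first $\xi$ and then $s$ sufficiently small.\qed

\subsection*{Proof of Lemma~\ref{lem:two}}

Let $\zeta=\beta^{-s/(1-s)}<1$. By concavity, $((1-x)(1-y))^{1-s}\le1-(1-s)(x+y-xy)$. Moreover, $xy+2(xy)^{1-s}=o(x+y)$ as $x,y\to0$. So there is $\xi>0$ such that, for $x,y\le\xi$, the first two terms in the lemma sum to at most $1-(1-s)\zeta(x+y)$. The weighted arithmetic--geometric mean inequality gives
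\[
\lambda^sx^{1-s}=(\beta\lambda)^s(\zeta x)^{1-s}\le s\beta\lambda+(1-s)\zeta x,
\]
and the same holds for $y$. For $x,y\le\xi$ the total is therefore at most $1+2s\beta\lambda\le e^{2s\beta\lambda}$.

On the compact set where $\max\{x,y\}\ge\xi$, the first two terms sum to at most
\[
\sqrt{(1-x)(1-y)}+\beta^{-s}\sqrt{xy}.
\]
By the Cauchy--Schwarz inequality, this continuous function is less than $1$ everywhere except at the origin. So it is at most $1-c$ on this set, for some $c>0$. The last term is at most $2\lambda^s$, which is less than $c$ for small $\lambda$.\qed

\end{document}
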